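# A short convergence proof for the subspace limited memory BFGS algorithm for bound constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the global convergence theorem of Xiao and Wei for their active set limited memory BFGS algorithm: if the reduced matrices are bounded and uniformly positive definite, then all accumulation points of the iterates are KKT points. The proof uses one lemma about signs and one passage to the limit. It needs only a continuous gradient, and the bounds may be infinite. An example in two variables shows that the feasible step estimate used in the original proof is false; the new proof does without it.

*Keywords:* Bound constrained problem; Projected search; Limited memory method; Global convergence

## 1. Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t. } x\in K=\{x\in R^n: l\leqslant x\leqslant u\}, \tag{1.1}$$

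where $-\infty\leqslant l_i<u_i\leqslant+\infty$, and $f:R^n\to R$ is differentiable at the points of $K$, with $\nabla f$ continuous on $K$.

Projection methods for (1.1) can change many active bounds in one iteration. Bertsekas [1] showed how to use Newton-like directions in such methods, and Schwartz and Polak [7] treated a general family of projected descent methods. Ni and Yuan [5] used limited memory matrices in the subspace of the free variables. Xiao and Wei [9] combined this approach with the active set estimate of Facchinei, Júdice and Soares [3]. Their main result [9, Theorem 3.1] states that accumulation points are KKT points when $f$ is twice continuously differentiable and the reduced matrices are bounded and uniformly positive definite.

The proof in [9], the only one of this theorem known to us, rests on four lemmas. It bounds the largest feasible step from below, compares the squared length of the direction with its slope, and then applies a second order expansion to bound all steplengths from below. The first of these bounds is false (see Section 4). For related algorithms, the projected search is analyzed with a Lipschitz constant of the gradient and componentwise estimates of the projected step (see [1], [2, Proposition 6] and [8, Theorem 2]).

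In this paper we prove the full theorem with none of these estimates. We perform the line search once, at the accumulation point, and show by continuity that the step found there is acceptable along a subsequence of the iterates. The only obstacle is that the initial slope of $f$ along the projected path is discontinuous. A sign argument shows that it can only drop in the limit, and this is enough.

The ingredients have a history. Excluding a nonstationary limit by a uniform decrease nearby is the classical principle of Zangwill [10] and Polak [6]. The observation that the projection initially removes only components that do not help descent goes back to [1], and also appears in the proof of [2, Proposition 6]. The descent property of the unprojected direction is in [3,9]. Our contribution is to apply these sign facts to the *limit* of the directions, which makes the estimates unnecessary. Everything we use is proved below.

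Section 2 describes the algorithm and proves the lemma. Section 3 contains the convergence theorem, and Section 4 the example.

**Notation.** We write $g=\nabla f(x)$ and $g^k=\nabla f(x^k)$. The subvector of $v$ with indices in $F$ is $v_F$. The norm $\|\cdot\|$ is Euclidean, and $[\cdot]^+$ is the projection onto $K$, which truncates each coordinate to its bounds.

## 2. Algorithm

A point $x\in K$ is a KKT point of (1.1) if $g_i\geqslant0$ when $x_i=l_i$, $g_i\leqslant 0$ when $x_i=u_i$, and $g_i=0$ otherwise.

Fix $\sigma,\beta\in(0,1)$. Let $a_i,b_i$ be nonnegative continuous functions on $K$, with $a_i(x)>0$ when $x_i=l_i$ and $b_i(x)>0$ when $x_i=u_i$. The active bounds are estimated by

$$L(x)=\{i:x_i-l_i\leqslant a_i(x)g_i\},\qquad U(x)=\{i:u_i-x_i\leqslant-b_i(x)g_i\}, \tag{2.1}$$

and $F(x)$ consists of the remaining indices. We have

$$g_i\geqslant0\quad(i\in L(x)),\qquad g_i\leqslant0\quad(i\in U(x)). \tag{2.2}$$

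Indeed, $i\in L(x)$ and $g_i<0$ would force both $x_i=l_i$ and $a_i(x)=0$; the case of $U(x)$ is symmetric. In particular the two sets are disjoint, since a common index would have $g_i=0$ and hence $l_i=x_i=u_i$.

Given a partition $L,U,F$ of $\{1,\ldots,n\}$ and a positive definite matrix $\overline H$ of order $|F|$, define a direction $d$ by

$$d_L=l_L-x_L,\qquad d_U=u_U-x_U,\qquad d_F=-\overline Hg_F. \tag{2.3}$$

Empty blocks are omitted. We call such a direction *admissible at $x$* if the partition satisfies

$$\begin{aligned}
x_i-l_i&\leqslant a_i(x)g_i&&(i\in L),&\qquad x_i-l_i&\geqslant a_i(x)g_i&&(i\notin L),\\
u_i-x_i&\leqslant-b_i(x)g_i&&(i\in U),&\qquad u_i-x_i&\geqslant-b_i(x)g_i&&(i\notin U).
\end{aligned} \tag{2.4}$$

This is the rule (2.1), except that ties may be broken either way. Unlike (2.1), it is preserved under limits.

The projected search works with the function $\phi(\alpha)=f([x+\alpha d]^+)$, $\alpha\geqslant0$. Introduce the set of blocked indices

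$$B(x,d)=\{i:x_i=l_i,\ d_i\leqslant0\}\cup\{i:x_i=u_i,\ d_i\geqslant0\}. \tag{2.5}$$

For small $\alpha$, the $i$th coordinate of $[x+\alpha d]^+$ equals $x_i$ if $i\in B(x,d)$, and $x_i+\alpha d_i$ otherwise. This gives the usual formula for the right derivative (compare [4, Section 3.2]):

$$\phi'(0)=\sum_{i\notin B(x,d)}g_id_i. \tag{2.6}$$

**Lemma 2.1.** *Let $d$ be admissible at $x\in K$. Then*

(i) *$g_id_i\geqslant0$ for all $i\in B(x,d)$;*

(ii) *either $d=0$ and $x$ is a KKT point, or $\phi'(0)\leqslant g^{\mathrm T}d<0$.*

**Proof.** (i) By symmetry, let $x_i=l_i$ and $d_i\leqslant0$. The claim is clear if $g_i\leqslant0$. If $g_i>0$, then $x_i-l_i<a_i(x)g_i$, so $i\in L$ and $d_i=0$.

(ii) Part (i) and (2.6) give

$$\phi'(0)\leqslant g^{\mathrm T}d=\sum_{i\in L}g_i(l_i-x_i)+\sum_{i\in U}g_i(u_i-x_i)-g_F^{\mathrm T}\overline Hg_F.$$

Since $L\subseteq L(x)$ and $U\subseteq U(x)$, every term on the right is nonpositive by (2.2) and positive definiteness. Suppose that all of them vanish. Then $g_F=0$. For $i\in L$ we get $(x_i-l_i)^2\leqslant a_i(x)g_i(x_i-l_i)=0$, so $x_i=l_i$. Likewise $x_i=u_i$ for $i\in U$. Hence $d=0$, and $x$ is a KKT point by (2.2). □

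In the second case of (ii) we have $\phi'(0)<\sigma\phi'(0)$, so the definition of the derivative gives

$$\phi(\alpha)-\phi(0)<\sigma\alpha\phi'(0)\quad\text{for all sufficiently small }\alpha>0. \tag{2.7}$$

We can now state the method of [9, Algorithm 2.2]. Write $\phi_k(\alpha)=f([x^k+\alpha d^k]^+)$.

**Algorithm 2.1.**

*Step 0.* Choose $x^0\in K$ and put $k=0$.

*Step 1.* Compute $d^k$ from (2.3) at $x^k$, using the sets $L(x^k),U(x^k),F(x^k)$ and a positive definite matrix $\overline H^k$.

*Step 2.* Stop if $d^k=0$.

*Step 3.* Take a slope $\delta_k\in[\phi_k'(0),(g^k)^{\mathrm T}d^k]$. Let $\alpha_k$ be the first number $\alpha$ among $1,\beta,\beta^2,\ldots$ such that

$$\phi_k(\alpha)-\phi_k(0)\leqslant\sigma\alpha\delta_k. \tag{2.8}$$

*Step 4.* Put $x^{k+1}=[x^k+\alpha_kd^k]^+$, increase $k$ by one and return to Step 1.

Each $d^k$ is admissible at $x^k$. By Lemma 2.1 and (2.7), the algorithm can stop only at a KKT point, and otherwise Step 3 is well defined and finite.

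**Remark.**

(1) The test is stated with $\delta_k=\phi_k'(0)$ in [9, (2.9)], but used with $\delta_k=(g^k)^{\mathrm T}d^k$ in [9, (3.9)]. These slopes can differ, and Step 3 covers both. The limit of ten trials in the experiments of [9] is not part of the convergence theorem, which requires every step to pass the test.

(2) In [9], $\overline H^k$ is the principal submatrix, indexed by $F(x^k)$, of a limited memory BFGS approximation to the inverse Hessian. The update formula plays no role in the analysis.

## 3. Convergence analysis

As in [9], the matrices are subject to the following hypothesis.

**Assumption 3.1.** There are $\rho_1,\rho_2>0$ such that $z^{\mathrm T}\overline H^kz\geqslant\rho_1\|z\|^2$ and $\|\overline H^k\|\leqslant\rho_2$ for all $k$ and all $z\in R^{|F(x^k)|}$.

For symmetric matrices, such as those of the BFGS method, this is equivalent to [9, Assumption 3.1]. The next theorem therefore contains [9, Theorem 3.1].

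**Theorem 3.1.** *Let $\nabla f$ be continuous on $K$, and let Assumption 3.1 hold. Then Algorithm 2.1 either stops at a KKT point of (1.1), or generates an infinite sequence all of whose accumulation points are KKT points.*

**Proof.** The finite case was settled in Section 2. Let $x$ be an accumulation point of an infinite sequence $\{x^k\}$. The values $f(x^k)$ decrease, so they converge to $f(x)$. By (2.8),

$$0\leqslant-\sigma\alpha_k(g^k)^{\mathrm T}d^k\leqslant f(x^k)-f(x^{k+1})\to0. \tag{3.1}$$

There are finitely many index sets and the matrices are bounded. We may thus restrict $k$ to a subsequence along which $x^k\to x$, the sets $L(x^k),U(x^k),F(x^k),B(x^k,d^k)$ equal fixed sets $L,U,F,B$, and $\overline H^k$ converges. The limit matrix is positive definite by Assumption 3.1. The relations in (2.3)–(2.5) pass to the limit, so $d^k$ converges to a direction $d$ that is admissible at $x$, and $B\subseteq B(x,d)$. With $\phi(\alpha)=f([x+\alpha d]^+)$, formula (2.6) and Lemma 2.1(i) give

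$$\lim_k\phi_k'(0)=\sum_{i\notin B}g_id_i\geqslant\sum_{i\notin B(x,d)}g_id_i=\phi'(0). \tag{3.2}$$

Suppose that $x$ is not a KKT point. Then $g^{\mathrm T}d<0$ by Lemma 2.1(ii), and we can fix one step $\alpha=\beta^j$ satisfying (2.7). By (3.2) and the continuity of $f$ and of the projection,

$$\lim_k\bigl(\phi_k(\alpha)-\phi_k(0)\bigr)=\phi(\alpha)-\phi(0)<\sigma\alpha\phi'(0)\leqslant\lim_k\sigma\alpha\phi_k'(0).$$

Since $\phi_k'(0)\leqslant\delta_k$, this $\alpha$ passes the test (2.8) for all large $k$ in the subsequence, and so $\alpha_k\geqslant\alpha$. Now (3.1) gives $g^{\mathrm T}d=\lim_k(g^k)^{\mathrm T}d^k=0$, a contradiction. □

## 4. A numerical example

This section is not needed for the proof. It shows why the original argument cannot simply be abridged. Lemma 3.1 of [9] asserts a positive lower bound for the largest $\gamma\in[0,1]$ with $x^k+\gamma d^k\in K$, and the proof of the theorem uses it in [9, (3.8)]. Consider

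$$f(x)=\tfrac12(5x_1^2+4x_1x_2+x_2^2)-2x_1-2x_2,\qquad K=[0,2]\times[-2,2],$$

with $a_i=b_i=1/10$, $\sigma\in(0,\frac12)$, $x^0=(1,-1)^{\mathrm T}$ and the identity as initial matrix.

At $x^0$ both variables are free and $d^0=(-1,1)^{\mathrm T}$, with slope $-2$. The unit step lowers $f$ from $1$ to $0$ and is accepted. Thus $x^1=(0,0)^{\mathrm T}$ and $g^1=(-2,-2)^{\mathrm T}$, and both variables are again free. The BFGS update with $s=(-1,1)^{\mathrm T}$, $y=(-3,-1)^{\mathrm T}$ and $s^{\mathrm T}y=2$ gives

$$\overline H^1=\left(I-\tfrac12sy^{\mathrm T}\right)\left(I-\tfrac12ys^{\mathrm T}\right)+\tfrac12ss^{\mathrm T}=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad d^1=\begin{pmatrix}-2\\6\end{pmatrix}.$$

The point $x^1+\gamma d^1$ is infeasible for every $\gamma>0$, whereas [9, Lemma 3.1] claims feasibility up to $\gamma=1/30$.

The algorithm itself is unaffected. The blocked component contributes $g_1^1d_1^1=4$ to the unprojected slope, so removing it improves the descent, in agreement with Lemma 2.1:

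$$\phi_1'(0)=-12<-8=(g^1)^{\mathrm T}d^1.$$

## References

[1] D.P. Bertsekas, Projected Newton methods for optimization problems with simple constraints, SIAM J. Control Optim. 20 (1982) 221–246.

[2] A. Cristofari, M. De Santis, S. Lucidi, F. Rinaldi, A two-stage active-set algorithm for bound-constrained optimization, arXiv:1607.08498, 2016.

[3] F. Facchinei, J. Júdice, J. Soares, An active set Newton algorithm for large-scale nonlinear programs with box constraints, SIAM J. Optim. 8 (1998) 158–186.

[4] M.W. Ferry, P.E. Gill, E. Wong, M. Zhang, Projected-search methods for bound-constrained optimization, arXiv:2110.08359, 2021.

[5] Q. Ni, Y. Yuan, A subspace limited memory quasi-Newton algorithm for large-scale nonlinear bound constrained optimization, Math. Comp. 66 (1997) 1509–1520.

[6] E. Polak, Computational Methods in Optimization: A Unified Approach, Academic Press, New York, 1971.

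[7] A. Schwartz, E. Polak, Family of projected descent methods for optimization problems with simple bounds, J. Optim. Theory Appl. 92 (1997) 1–31.

[8] H. Wu, Y. Xie, A study on two-metric projection methods, arXiv:2409.05321, 2024.

[9] Y. Xiao, Z. Wei, A new subspace limited memory BFGS algorithm for large-scale bound constrained optimization, Appl. Math. Comput. 185 (2007) 350–359.

[10] W.I. Zangwill, Nonlinear Programming: A Unified Approach, Prentice-Hall, Englewood Cliffs, NJ, 1969.
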